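\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{mathtools,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{An isospectral transformation from a positively factored banded matrix pencil to a matrix of any bandwidth without using subtraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N\times N$ pencils $(A,B)$ in which each matrix is given as a product of $K$ lower and $K$ upper bidiagonal matrices with positive diagonals. The off-diagonal entries of the factors are nonnegative for $A$ and nonpositive for $B$. For every $1\le w<N$, we transform such a pencil into a factored matrix of bandwidth at most $w$ with the same eigenvalues, using $O(K^2N^2/(K+w))$ operations and no subtraction. In particular, a tridiagonal--tridiagonal pencil of this kind becomes a tridiagonal matrix in $O(N^2)$ operations. For $w\le N/24$, this order is optimal in the worst case among algorithms composed of the standard relations between elementary bidiagonal matrices. For the Hessenberg--bidiagonal pencils of Kobayashi, Maeda and Tsujimoto with positive parameters, we obtain a factored banded matrix in time linear in the size of the input.
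\end{abstract}

\section{Introduction}

A generalized eigenvalue problem (GEVP) $A\bm\phi=\lambda B\bm\phi$ with invertible $B$ is equivalent to the standard eigenvalue problem (EVP) for $B^{-1}A$. This matrix is usually dense even when $A$ and $B$ are banded. One would like to replace it by a banded matrix with the same eigenvalues, and to do so without subtraction, so that the small eigenvalues keep their relative accuracy.

Kobayashi, Maeda and Tsujimoto~\cite{KMT} achieved this for the Hessenberg--bidiagonal pencils
\begin{equation}\label{eq:KMT}
 (L_{\bm\epsilon^*}R_1R_2\cdots R_M,\ L_{\bm\epsilon}),\qquad \bm\epsilon\in\{0,1\}^{N-1}.
\end{equation}
Here the $R_k$ are upper bidiagonal, and $L_{\bm\epsilon^*}$ and $L_{\bm\epsilon}$ are unit lower bidiagonal with subdiagonal entries $(1-\epsilon_n)e_n$ and $-\epsilon_ne_n$. Their algorithm returns a Hessenberg matrix after $O(MN^2)$ operations. They left open the transformation of a tridiagonal--tridiagonal pencil into a sparse matrix.

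With suitable signs, that is the simplest case of the pencils studied below. We call $(A,B)$ \emph{positively factored of length $K$} if it is given in the form
\begin{equation}\label{eq:pencil}
 A=L_1R_1L_2R_2\cdots L_KR_K,\qquad B=P_1Q_1P_2Q_2\cdots P_KQ_K,
\end{equation}
where the matrices $R_k$, $L_k^{\mathrm T}$ have the first and $Q_k$, $P_k^{\mathrm T}$ have the second of the shapes
\begin{equation}\label{eq:shapes}
 \begin{pmatrix}d_1&u_1\\&d_2&\ddots\\&&\ddots&u_{N-1}\\&&&d_N\end{pmatrix},\qquad
 \begin{pmatrix}d_1&-u_1\\&d_2&\ddots\\&&\ddots&-u_{N-1}\\&&&d_N\end{pmatrix},\qquad d_n>0,\quad u_n\ge0.
\end{equation}
Each matrix has its own \emph{parameters} $d_n,u_n$. Identity matrices are allowed, so lower and upper matrices may occur in any order. The case $K=1$ consists of the pairs of tridiagonal matrices, given by their LU factors, with positive leading principal minors and with off-diagonal entries nonnegative in $A$ and nonpositive in $B$. The pencil~\eqref{eq:KMT} with positive parameters is a special case with $K=M$.

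Several earlier methods are close to ours. The matrix $B^{-1}A$ is totally nonnegative, so Koev's algorithms~\cite{Koev05,Koev07} reduce it to tridiagonal form without subtraction, in $O(N^3)$ operations for fixed $K$. Huang~\cite{Huang18,Huang20} developed related qd-type reductions for products and pairs of matrices with sign regular bidiagonal factorizations. Crawford~\cite{Crawford} reduces a symmetric definite banded pencil to a banded matrix in time quadratic in $N$, but uses subtraction. Gekhtman, Shapiro and Vainshtein~\cite{GSV} constructed isospectral cluster transformations between Coxeter double Bruhat cells. The $\mathrm R_{\mathrm{II}}$ chain~\cite{MT} treats tridiagonal pencils by an infinite iteration.

By an \emph{operation} we mean an addition, multiplication or division of nonnegative numbers. A matrix has \emph{bandwidth at most $w$} if its $(i,j)$ entry vanishes for $|i-j|>w$. Sections~\ref{sec:band}--\ref{sec:error} establish the following.

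\begin{theorem}\label{thm:upper}
Let $(A,B)$ be a positively factored $N\times N$ pencil of length $K$.
\begin{enumerate}
\item[(i)] For every $1\le w<N$, a matrix of bandwidth at most $w$ similar to $B^{-1}A$ can be computed in $O(K^2N^2/(K+w))$ operations. It is returned as a product of at most $4K$ bidiagonal matrices and inverses of bidiagonal matrices.
\item[(ii)] A tridiagonal matrix $\hat T=\hat L\hat R$ with the eigenvalues of $(A,B)$ can be computed in $O(KN^2)$ operations. Here $\hat L$ is unit lower bidiagonal, $\hat R$ is upper bidiagonal with unit superdiagonal, and both are nonnegative.
\item[(iii)] For the pencil~\eqref{eq:KMT} with positive parameters, a matrix of bandwidth at most $2M$ similar to $B^{-1}A$ can be computed, in factored form, in $O(MN)$ operations.
\item[(iv)] Suppose that one of these algorithms performs $\nu$ operations in floating point arithmetic with unit roundoff $\eta$, without overflow or underflow. Then the ordered eigenvalues $\lambda_i$ of $(A,B)$ and $\tilde\lambda_i$ of the product of the computed factors satisfy
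$|\log(\tilde\lambda_i/\lambda_i)|\le 8\nu\eta/(1-\eta)$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:error} also determines all sign patterns of the factors that permit a transformation to a nonnegative matrix. Each of them reduces to~\eqref{eq:shapes}.

Section~\ref{sec:lower} is devoted to lower bounds. Put
\[
 E_n(a)\coloneqq I+a\,\bm e_n\bm e_{n+1}^{\mathrm T},\qquad F_n(a)\coloneqq E_n(a)^{\mathrm T},\qquad 1\le n\le N-1.
\]
We call these \emph{upper} and \emph{lower letters} of \emph{level} $n$. Omit positive diagonal matrices, letters with $a=0$, and the values of $a$. Then $B^{-1}A$ becomes a word, through
\begin{equation}\label{eq:words}
 R_k\mapsto E_{N-1}\cdots E_1,\quad Q_k^{-1}\mapsto E_1\cdots E_{N-1},\quad
 L_k\mapsto F_1\cdots F_{N-1},\quad P_k^{-1}\mapsto F_{N-1}\cdots F_1.
\end{equation}
A word determines the zero pattern of its product. Two kinds of changes of a word are \emph{free}: cyclic rotation, and the interchange of adjacent commuting letters. The commuting pairs are $E_n,F_m$ with $n\ne m$, and $E_n,E_m$ or $F_n,F_m$ with $|n-m|\ge2$. A \emph{move} is one of the remaining standard relations of total positivity~\cite{Lusztig,FZ},
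\begin{equation*}
 \text{(M1)}\ E_nE_n\leftrightarrow E_n,\qquad
 \text{(M2)}\ E_nE_{n+1}E_n\leftrightarrow E_{n+1}E_nE_{n+1},\qquad
 \text{(M3)}\ E_nF_n\leftrightarrow F_nE_n,
\end{equation*}
or (M1) or (M2) for lower letters. Both directions are allowed, so a word may become longer. The algorithms for Theorem~\ref{thm:upper}(i) consist of free changes and $O(K^2N^2/(K+w))$ moves.

\begin{theorem}\label{thm:lower}
Let $(A,B)$ be a positively factored $N\times N$ pencil of length $K$, and apply free changes and $\tau$ moves to the word of $B^{-1}A$.
\begin{enumerate}
\item[(a)] Suppose that all parameters of all $P_k$ and $Q_k$ are positive. If the product of the final word has bandwidth at most $w$, where $1\le w\le N/24$, then
\[
 \tau\ge\frac{K^2\lfloor N/8\rfloor^2}{6(K+w)}.
\]
\item[(b)] Suppose that all parameters of all $R_k$ are positive. If the final word has at most one upper letter on each level, as the word of $\hat L\hat R$ does, then
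\[
 \tau\ge\frac{K-1}{3}\left\lfloor\frac{(N-1)^2}{4}\right\rfloor.
\]
\end{enumerate}
\end{theorem}

Thus, for $w\le N/24$, the worst-case number of moves has exact order $K^2N^2/(K+w)$, uniformly in $N$, $K$ and $w$. Part (b) applies to~\eqref{eq:KMT}: for $M\ge2$ the form $\hat L\hat R$ needs order $MN^2$ moves, whereas the transformation in Theorem~\ref{thm:upper}(iii) uses none. Theorem~\ref{thm:lower} says nothing about arbitrary arithmetic circuits.

The local relations and the error analysis that we use are of the kind found in~\cite{Koev05,Koev07}, and the chasing of a bulge is classical~\cite{Schwarz,Crawford}. The contributions of this paper are the elimination schemes that give the stated costs, and the matching lower bounds.

\section{Isospectral transformation between banded matrix and banded--banded matrix pencil}\label{sec:band}

\subsection{Sequence of banded--banded GEVPs and eigenvectors}

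We work with the product
\begin{equation}\label{eq:X}
 X\coloneqq B^{-1}A=Q_K^{-1}P_K^{-1}\cdots Q_1^{-1}P_1^{-1}\,L_1R_1\cdots L_KR_K
\end{equation}
and store only the parameters. We call $L_k,R_k$ \emph{direct factors} and $P_k^{-1},Q_k^{-1}$ \emph{inverse factors}. The parameter $u_n$ is said to lie on level $n$, and we put $u_0=u_N=0$.

A letter $E_n(a)$ with $a>0$ can be moved to the right through each kind of factor:
\begin{alignat}{4}
 E_n(a)L&=L'E_n(a'):&\quad d_n'&=d_n+au_n,&\quad d_{n+1}'&=\frac{d_nd_{n+1}}{d_n'},&\quad a'&=\frac{ad_{n+1}}{d_n'},\label{eq:L}\\
 E_n(a)P^{-1}&=P'^{-1}E_n(a'):& d_{n+1}'&=d_{n+1}+au_n,& d_n'&=\frac{d_nd_{n+1}}{d_{n+1}'},& a'&=\frac{ad_n}{d_{n+1}'},\label{eq:P}\\
 E_n(a)R&=R'E_{n+1}(a'):& u_n'&=u_n+ad_{n+1},& u_{n+1}'&=\frac{u_nu_{n+1}}{u_n'},& a'&=\frac{au_{n+1}}{u_n'},\label{eq:R}\\
 E_n(a)Q^{-1}&=Q'^{-1}E_{n-1}(a'):& u_n'&=u_n+ad_n,& u_{n-1}'&=\frac{u_{n-1}u_n}{u_n'},& a'&=\frac{au_{n-1}}{u_n'}.\label{eq:Q}
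\end{alignat}
Parameters that are not displayed stay the same, and every denominator is positive. To verify these relations, write the second and the fourth as $P'E_n(a)=E_n(a')P$ and $Q'E_n(a)=E_{n-1}(a')Q$. Each relation then equates one row operation with one column operation, and the affected entries give the stated formulas.

We call the moving letter the \emph{bulge}. It \emph{vanishes} when $a'=0$. In particular, it vanishes whenever it would leave the levels $1,\dots,N-1$.

We need three more identities, each of which is verified in the same way. In the first two, the prime means that $u_n$ is replaced by $0$.
\begin{alignat}{2}
 R&=R'E_n(u_n/d_n)&\qquad&\text{if $u_{n-1}=0$},\label{eq:exR}\\
 Q^{-1}&=Q'^{-1}E_n(u_n/d_{n+1})&&\text{if $u_{n+1}=0$},\label{eq:exQ}\\
 E_n(a)Q^{-1}&=Q^{-1}E_n(ad_n/d_{n+1})&&\text{if $u_{n-1}=u_{n+1}=0$}.\label{eq:skip}
\end{alignat}
The first two \emph{extract} a bulge from a factor; nothing is done if $u_n=0$. The third lets a bulge \emph{skip} a factor.

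A bulge $E$ at the right end of a product $YE$ may be carried to the left end. This is a similarity: if $\bm\phi$ is an eigenvector of $YE$, then $E\bm\phi$ is an eigenvector of $EY$. Whenever all bulges have vanished, we again have a positively factored pencil with the original eigenvalues.

Conjugation by the permutation $n\mapsto N+1-n$, which we call \emph{reflection}, interchanges upper and lower factors and preserves their order in the product. It turns a procedure for upper factors into one for lower factors. By \eqref{eq:L} and \eqref{eq:P}, an upper bulge never changes the off-diagonal parameters of a lower factor.

Each application of \eqref{eq:L}--\eqref{eq:skip}, called a \emph{step}, takes at most six operations. In terms of the words~\eqref{eq:words}, it consists of free changes and at most one move. This move is (M3) for \eqref{eq:L} and \eqref{eq:P}, and (M1) or (M2) for \eqref{eq:R} and \eqref{eq:Q}.

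\subsection{Isospectral transformation to a banded matrix}

If $B$ splits into small diagonal blocks, then $B^{-1}A$ is banded. For $\mathrm R_{\mathrm{II}}$ pencils with periodic nodes at infinity, this is noted in~\cite{Derevyagin}. We now create such splittings.

\begin{lemma}\label{lem:cut}
Let $K\le c\le N-1$. In $O(K^2N)$ steps, the product~\eqref{eq:X} can be transformed into a similar product of the same form in which every $Q_k$ has $u_c=0$. The off-diagonal parameters of the $P_k$, and those of the $Q_k$ on levels at most $c-K$, do not change.
\end{lemma}

\begin{proof}
For $k=1,\dots,K$, and for each $k$ for $n=N-1,N-2,\dots,c-K+k$, extract a bulge of level $n$ from $Q_k^{-1}$ by~\eqref{eq:exQ}. Move it to the right until it vanishes or has passed $R_K$. Each $Q_{k'}$ with $k'<k$ already has zeros on all levels at least $c-K+k'$. Since $n-1\ge c-K+k'$, the bulge can skip these factors by~\eqref{eq:skip}. It passes the other factors by \eqref{eq:L}--\eqref{eq:R}. If it survives, it arrives on level $n+K\ge c+1$.

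We now have $X=X'U_K\cdots U_1$, where $U_k$ is the product of the surviving bulges from $Q_k^{-1}$, with levels increasing from left to right. In $X'$, every $Q_k$ has zeros on all levels at least $c$.

Pass to the similar matrix $U_K\cdots U_1X'$, and move the bulges into $X'$ in the order of their extraction. A bulge of level $j\ge c+1$ from $U_k$ skips $Q_K^{-1},\dots,Q_{k+1}^{-1}$, which have not been refilled yet, and passes the lower factors by~\eqref{eq:P}. When it reaches $Q_k^{-1}$, apply~\eqref{eq:Q}. Only levels greater than $j$ have been refilled in $Q_k$, so $u_{j-1}=0$. Hence the bulge vanishes and changes only $u_j$. In particular, $u_c$ remains zero.

There are fewer than $KN$ bulges, and each takes $O(K)$ steps.
\end{proof}

The proof does not depend on how the lower factors are interleaved with the upper ones, so it also applies after reflection.

Let $2K-1\le w<N$ and put $\ell\coloneqq w-K+1$. Then $\ell\ge K$ and $\ell>w/2$. Apply Lemma~\ref{lem:cut} with $c=\ell,2\ell,\dots$ in this order, as long as $c\le N-1$. Since $\ell\ge K$, each application preserves the zeros on the preceding multiples of $\ell$. Then do the same for the lower factors by reflection.

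All $Q_k$ are now block diagonal for one partition into blocks of size at most $\ell$. Thus $B^{-1}$ is block lower triangular for this partition and has at most $\ell-1$ nonzero superdiagonals. As $A$ has at most $K$, the product has at most $\ell-1+K=w$. The same holds for the subdiagonals. The number of steps is $O((N/\ell)K^2N)=O(K^2N^2/w)$.

This proves Theorem~\ref{thm:upper}(i) for $w\ge2K-1$, and the procedure is recorded as Algorithm~\ref{alg:band}. With $K=w=1$, it transforms a tridiagonal--tridiagonal pencil into a tridiagonal matrix.

\begin{algorithm}[ht]
\caption{From a positively factored pencil to a matrix of bandwidth at most $w$}\label{alg:band}
\begin{algorithmic}
\REQUIRE the factors~\eqref{eq:pencil} and an integer $w$ with $2K-1\le w<N$
\STATE $\ell\leftarrow w-K+1$
\FOR{the upper factors, and then by reflection the lower factors}
\FOR{$c=\ell,2\ell,\dots,\lfloor(N-1)/\ell\rfloor\ell$}
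\FOR{$k=1$ to $K$}
\FOR{$n=N-1$ down to $c-K+k$}
\STATE extract level $n$ of $Q_k^{-1}$ and move the bulge past all direct factors, skipping the other upper inverse factors
\ENDFOR
\ENDFOR
\STATE carry the surviving bulges to the left end
\STATE in the order of extraction, move each bulge into the factor from which it came, skipping the other upper inverse factors
\ENDFOR
\ENDFOR
\ENSURE a product~\eqref{eq:X} of bandwidth at most $w$
\end{algorithmic}
\end{algorithm}

If the entries of the product are wanted, they take $O(KNw)$ further operations. Indeed, all factors are nonnegative with positive diagonals, so every partial product has bandwidth at most $w$. Multiplication by an inverse factor is a forward or backward substitution, which involves no subtraction.

\subsection{Numerical example}

Take $N=3$, $K=w=1$ and all parameters equal to $1$, so that
\[
 A=\begin{pmatrix}1&1&0\\1&2&1\\0&1&2\end{pmatrix},\qquad
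 B=\begin{pmatrix}1&-1&0\\-1&2&-1\\0&-1&2\end{pmatrix}.
\]
We list each bidiagonal matrix as $(d_1,d_2,d_3;u_1,u_2)$. The first half of Algorithm~\ref{alg:band} gives $Q_1=I$ and
\[
 P_1=(\tfrac13,\tfrac65,\tfrac52;1,1),\qquad L_1=(\tfrac53,\tfrac65,\tfrac12;1,1),\qquad R_1=(1,1,1;\tfrac85,1).
\]
The second half gives
\[
 P_1=(\tfrac13,\tfrac65,\tfrac52;0,0),\qquad L_1=(\tfrac53,\tfrac65,\tfrac12;6,2),\qquad R_1=(\tfrac15,5,1;\tfrac85,1),
\]
and hence
\[
 P_1^{-1}L_1R_1=\begin{pmatrix}1&8&0\\1&13&1\\0&4&1\end{pmatrix}.
\]
Its characteristic polynomial is $(x-1)(x^2-14x+1)$, which equals $\det(xB-A)$.

\section{Isospectral transformation between tridiagonal matrix and banded--banded matrix pencil}\label{sec:tri}

To \emph{chase} a bulge means to move it to the right, carrying it from the right end to the left end when necessary, until it vanishes. We arrange that every chase takes $O(N)$ steps, independently of $K$.

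\subsection{Removal of the inverse factors}

By \eqref{eq:R} and \eqref{eq:Q}, direct and inverse upper factors shift the level in opposite directions, so a bulge need not make progress. We therefore first append $K$ pairs of identity matrices to $A$, regarded as lower and upper direct factors. There are then $2K$ direct factors of each kind, in alternating order.

Let $G$ be the rightmost inverse factor. By reflection we may assume that it is upper. For $n=N-1,\dots,1$, extract level $n$ of $G$ by~\eqref{eq:exQ} and chase the bulge. Use~\eqref{eq:skip} when it meets $G$, and \eqref{eq:L}--\eqref{eq:Q} for all other factors.

In one complete circuit the bulge passes $2K$ upper direct factors and at most $K-1$ upper inverse factors other than $G$. Its level therefore increases by at least $K+1$. In particular, it meets $G$ only on levels at least $n+2$. Since $G$ has zeros on all levels at least $n$, the use of~\eqref{eq:skip} is justified.

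Among the direct factors, every second step increases the level. If $N\le2K$, the bulge thus vanishes there within $2N$ steps. If $N>2K$, it makes at most $N/K$ complete circuits and one incomplete circuit, each of at most $6K$ steps. In both cases the chase takes $O(N)$ steps.

After $O(N^2)$ steps $G$ is diagonal, and we multiply it into the direct factor on its right. Repeating this removes all inverse factors in $O(KN^2)$ operations.

\subsection{Isospectral transformation to a tridiagonal matrix}

We are left with $L_1R_1\cdots L_mR_m$, where $m=2K$. Suppose that $m\ge2$. For $n=1,\dots,N-1$, extract level $n$ of $R_m$ by~\eqref{eq:exR} and chase the bulge. It passes $R_1$ before it returns to $R_m$, so it meets $R_m$ only on levels $j\ge n+1$. There \eqref{eq:R} changes only $u_j$ and $u_{j+1}$. The zeros on levels $1,\dots,n$ are therefore preserved, and the next extraction is possible. Every second step increases the level, so the chase takes $O(N)$ steps.

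Now $R_m$ is diagonal, and we multiply it into $L_m$. We clear $L_m$ by the reflected procedure. This is possible because $L_1$ is another lower factor, and at least every second factor is lower. After multiplying the resulting diagonal matrix into $R_{m-1}$, we have reduced $m$ by one in $O(N^2)$ operations.

At $m=1$ we have a tridiagonal matrix $L_1R_1$ similar to $B^{-1}A$, at a total cost of $O(KN^2)$. For $w<2K-1$ this is $O(K^2N^2/(K+w))$, which completes the proof of Theorem~\ref{thm:upper}(i).

Let $d_n^L,u_n^L$ and $d_n^R,u_n^R$ be the parameters of $L_1$ and $R_1$, and put
\begin{equation}\label{eq:qe}
 \hat q_n\coloneqq d_n^Ld_n^R,\qquad \hat e_n\coloneqq u_n^Lu_n^R.
\end{equation}
Let $\hat L$ have unit diagonal and subdiagonal $\hat e_n$, and let $\hat R$ have diagonal $\hat q_n$ and unit superdiagonal. Both $L_1R_1$ and $\hat L\hat R$ have diagonal entries $\hat q_n+\hat e_{n-1}$. In both, the product of the $(n,n+1)$ and $(n+1,n)$ entries is $\hat q_n\hat e_n$. Their characteristic polynomials thus coincide. This proves Theorem~\ref{thm:upper}(ii) and gives Algorithm~\ref{alg:tri}.

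\begin{algorithm}[ht]
\caption{From a positively factored pencil to a tridiagonal matrix}\label{alg:tri}
\begin{algorithmic}
\REQUIRE the factors~\eqref{eq:pencil}
\STATE $L_k\leftarrow I$ and $R_k\leftarrow I$ for $k=K+1,\dots,2K$
\WHILE{an inverse factor remains}
\STATE clear the rightmost one by~\eqref{eq:exQ} or its reflection, chasing each bulge
\STATE multiply the remaining diagonal matrix into $L_1$
\ENDWHILE
\FOR{$m=2K$ down to $2$}
\STATE clear $R_m$ by~\eqref{eq:exR}, chasing each bulge, and multiply it into $L_m$
\STATE clear $L_m$ by the reflected procedure, and multiply it into $R_{m-1}$
\ENDFOR
\ENSURE $\{\hat q_n\}_{n=1}^N$ and $\{\hat e_n\}_{n=1}^{N-1}$ given by~\eqref{eq:qe}
\end{algorithmic}
\end{algorithm}

\section{Isospectral transformation between banded matrix and Hessenberg--bidiagonal matrix pencil}\label{sec:linear}

\subsection{Isospectral transformation in linear time}

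For the pencil~\eqref{eq:KMT}, it is enough to reorder the letters. For $M=1$ this is the idea behind the five-diagonal matrices of Cantero, Moral and Vel\'azquez~\cite{CMV} and of Fiedler~\cite{Fiedler}.

By moving the diagonal parts to the right, one factor at a time, we obtain in $O(MN)$ operations
\[
 X=\Lambda\,U_1\cdots U_M\,D_1\cdots D_N.
\]
Here each $U_k$ is unit upper bidiagonal, written as a product of letters $E_{N-1}\cdots E_1$, and $D_n$ differs from $I$ only in its $(n,n)$ entry. The matrix $\Lambda=L_{\bm\epsilon}^{-1}L_{\bm\epsilon^*}$ is a product of $F_1(e_1),\dots,F_{N-1}(e_{N-1})$ in some order, each taken once.

Call $c$ a \emph{descent} if $F_c$ stands to the left of $F_{c-1}$ in $\Lambda$. Let $c_1$ be the least descent that is at least $1+M$, and let $c_{j+1}$ be the least descent that is at least $c_j+M$. Continuing as long as possible gives $c_1,\dots,c_{m-1}$. Put $c_0=-\infty$ and $c_m=+\infty$. Give the \emph{index} $n$ to $F_n$, the index $n-k+1$ to the letter $E_n$ of $U_k$, and the index $n-M$ to $D_n$. Let $G_j$ be the product, in the original order, of all terms with index in $[c_{j-1},c_j)$.

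We claim that $X=G_m\cdots G_1$. It suffices to show, for each $c\in\{c_1,\dots,c_{m-1}\}$, that a term of index less than $c$ commutes with every term to its right of index at least $c$. Apart from pairs of diagonal matrices, there are four cases.
\begin{itemize}
\item Two lower letters could fail to commute only if they were $F_{c-1}$ and $F_c$. These stand in the opposite order.
\item A lower letter of level less than $c$ commutes with every upper letter of level at least $c$.
\item For $E_n$ in $U_k$ and $E_{n'}$ in $U_{k'}$, we must have $k'>k$, because the levels decrease within $U_k$. Then $n\le c+k-2$ and $n'\ge c+k'-1\ge n+2$.
\item A letter of index less than $c$ acts on rows at most $c+M-1$, while the $D_n$ in question have $n\ge c+M$.
\end{itemize}
This proves the claim.

The matrix $G_j$ acts only on the rows and columns in $[c_{j-1},c_j+M-1]$. Hence $G_j$ and $G_{j'}$ act on disjoint sets if $|j-j'|\ge2$.

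Each $G_j$ has at most $M$ nonzero superdiagonals. A nonzero $(i,i')$ entry with $i>i'$ requires $F_{i-1},\dots,F_{i'}$ to occur in $G_j$ in this order, so $i'+1,\dots,i-1$ must be descents. By the choice of the $c_j$, every descent among the levels of the lower letters of $G_j$ lies within the first $M$ of these levels. Thus $i-i'\le M$, and $G_j$ has bandwidth at most $M$.

Consider a product of $G_1,\dots,G_m$, each taken once, in which $G_{j+1}$ precedes $G_j$. It can be written as $YZ$, where $Y$ contains $G_{j+1},\dots,G_m$ and $Z$ contains the others. Passing to $ZY$ reverses the order of $G_j$ and $G_{j+1}$, and of no other pair with consecutive indices. Doing this for every odd $j$, we find that $X$ is similar to
\begin{equation}\label{eq:oddeven}
 (G_1G_3G_5\cdots)(G_2G_4G_6\cdots).
\end{equation}
Each bracket has bandwidth at most $M$, and the reordering needs no arithmetic. This proves Theorem~\ref{thm:upper}(iii).

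\subsection{Numerical example}

The first example of~\cite{KMT} has $N=5$, $M=1$, $\bm\epsilon=(1,1,1,1)$ and $(e_n)=(6,7,8,9)$. The matrix $R_1$ has diagonal $(1,2,3,4,5)$ and unit superdiagonal. The nontrivial blocks of $G_1,\dots,G_4$ are
\[
 \begin{pmatrix}1&1\\6&8\end{pmatrix},\quad\begin{pmatrix}1&1\\7&10\end{pmatrix},\quad
 \begin{pmatrix}1&1\\8&12\end{pmatrix},\quad\begin{pmatrix}1&1\\9&14\end{pmatrix},
\]
and~\eqref{eq:oddeven} is
\[
 \begin{pmatrix}1&1&1&0&0\\6&8&8&0&0\\0&7&10&1&1\\0&56&80&12&12\\0&0&0&9&14\end{pmatrix}.
\]
Its trace $45$, the trace $1005$ of its square and its determinant $120$ agree with the eigenvalues listed in~\cite{KMT}.

\section{Rounding errors and the sign condition}\label{sec:error}

\subsection{Accuracy of the eigenvalues}

We follow the argument of Koev~\cite{Koev05}, including inverse factors. A minor of a direct factor is zero or a product of distinct parameters. By Jacobi's formula, a minor of an inverse factor is zero or such a product divided by $d_1\cdots d_N$. Therefore any product $X$ of factors and bulges is nonsingular and totally nonnegative. Such a matrix has positive eigenvalues $\lambda_1\ge\dots\ge\lambda_N$~\cite{GK}.

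Multiply one parameter by $\mathrm e^{\theta}$. By the Cauchy--Binet formula, every minor of $X$ is multiplied by a number in $[\mathrm e^{-|\theta|},\mathrm e^{|\theta|}]$. The spectral radius of a nonnegative matrix is monotone in its entries, and that of the $i$th compound matrix of $X$ is $\lambda_1\cdots\lambda_i$. Hence $\log(\lambda_1\cdots\lambda_i)$ changes by at most $|\theta|$, and $\log\lambda_i$ changes by at most $2|\theta|$.

In floating point arithmetic, a step amounts to the exact step applied to the stored parameters, followed by a perturbation of the newly computed ones. Each of these is multiplied by at most four numbers $(1+\delta)^{\pm1}$ with $|\delta|\le\eta$. The same is true of the diagonal rescalings and of~\eqref{eq:qe}. The exact steps preserve the eigenvalues, at most $\nu$ parameters are computed, and $|\log(1+\delta)|\le\eta/(1-\eta)$. Summing the changes proves Theorem~\ref{thm:upper}(iv).

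\subsection{Other sign patterns}

Keep the diagonals in~\eqref{eq:pencil} positive, but prescribe an arbitrary sign $+$, $-$ or $0$ for each off-diagonal entry of the $4K$ bidiagonal matrices. The magnitudes vary independently. The \emph{effective sign} of an entry is its sign if it belongs to a factor of $A$, and the opposite sign if it belongs to a factor of $B$.

\begin{proposition}
If no level contains an upper entry and a lower entry of opposite nonzero effective signs, then the pencil has the same eigenvalues as the positively factored pencil with the same magnitudes. Otherwise, there are magnitudes for which no nonnegative matrix has the eigenvalues of the pencil.
\end{proposition}

\begin{proof}
If all upper entries or all lower entries on a level vanish, all factors are block triangular at that level. The eigenvalues then do not depend on the entries on that level. In the first case of the proposition, the nonzero effective signs agree on each remaining level, and conjugation by a matrix $\operatorname{diag}(\pm1)$ makes them all positive.

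In the second case, give two offending entries the magnitude $t$, set all diagonal entries to $1$, and let the other magnitudes tend to $0$. The trace of $B^{-1}A$ tends to $\operatorname{tr}E_n(t)F_n(-t)=N-t^2$, which is negative for large $t$.
\end{proof}

\section{Lower bounds for the number of moves}\label{sec:lower}

\subsection{Sequence of marked words and strands}

We follow a subword through the moves. This device corresponds to the smoothing lemma in the theory of electrical reductions. Its combination with winding numbers is due to Chang, Erickson and their coauthors~\cite{CE,CCE}. The comparison of two subwords in Section~\ref{sec:proofa} is what yields the joint dependence on $K$ and $w$.

Mark some upper letters of a word, and repeat the word periodically in both directions. Each copy is a \emph{round}, and the rounds are numbered by the integers. The gaps between letters are \emph{times}, and $t+r$ denotes the time $r$ rounds after $t$. The marking defines $N$ \emph{strands}, which occupy the rows $1,\dots,N$ at each time. At a marked $E_n$, the strand in row $n$ \emph{falls} to row $n+1$ and the strand in row $n+1$ \emph{rises} to row $n$. All other letters leave the strands in place. A marked letter is called a \emph{crossing}.

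Under free changes and (M3), the marks stay on their letters. For (M1) and (M2), consider the marked subword of the block that is replaced.
\begin{itemize}
\item If it consists of two equal letters, mark nothing in the new block. The two crossings \emph{cancel}.
\item If it consists of all three letters of (M2), mark all three new letters. The same three pairs of strands cross before and after the move. We identify old and new crossings by these pairs, and each is then \emph{displaced} by one level.
\item Otherwise it is empty, one letter, or two different letters. It also occurs as a subword of the new block, and we mark one such occurrence.
\end{itemize}
In each case the block permutes the rows as before, so the strands are unchanged outside its copies. Every surviving crossing keeps its falling strand and its rising strand. Two crossings can change their order along a strand only if they lie in one block of (M2). Counting in one round, $\tau$ moves cause at most $3\tau$ displacements.

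\begin{lemma}\label{lem:cancel}
Suppose that the initial marked subword is a power of $E_1\cdots E_{N-1}$ or a power of $E_{N-1}\cdots E_1$. If two crossings cancel, their initial levels add up to $N$.
\end{lemma}

\begin{proof}
Label the strands modulo $N$ by their rows at the beginning of one round. Each copy of $E_1\cdots E_{N-1}$ shifts the rows cyclically. Before any copy, the label in row $n$ is therefore $n$ plus a constant. At the letter $E_m$ of this copy, the falling strand came from row $1$ and the rising strand from row $m+1$. So the label of the rising strand minus that of the falling strand is $m$ modulo $N$. For $E_{N-1}\cdots E_1$ the same difference is $-m$.

This difference is preserved as long as the crossing survives. Two crossings that cancel have the same two strands with the roles interchanged, so their differences are opposite.
\end{proof}

Lower letters can be marked in the same way, with their own $N$ strands. The bound $3\tau$ holds for upper and lower displacements together.

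\subsection{Transformation to a tridiagonal matrix}

We prove Theorem~\ref{thm:lower}(b). Mark all letters of $R_1,\dots,R_K$. Two crossings with initial levels $m$ and $N-m$ can cancel only after at least $2|m-N/2|$ displacements in total. A crossing that survives, with initial level $m$ and final level $n$, is displaced at least $|m-N/2|-|n-N/2|$ times. Initially there are $K$ crossings on each level, and finally there is at most one. Hence
\[
 3\tau\ge(K-1)\sum_{n=1}^{N-1}\left|n-\frac N2\right|=(K-1)\left\lfloor\frac{(N-1)^2}4\right\rfloor.
\]

\subsection{Transformation to a banded matrix}\label{sec:proofa}

We prove Theorem~\ref{thm:lower}(a). Put $h\coloneqq\lfloor N/8\rfloor$, so that $h\ge3w$, and put $\kappa\coloneqq\lceil K/2\rceil$. If $\tau\ge Kh^2/6$, the assertion holds. We assume that $\tau<Kh^2/6$ and show that $\tau\ge K^2h^2/(2w)$, which also implies the assertion.

Mark all letters of all $Q_k^{-1}$ and $P_k^{-1}$. In each copy of $Q_k^{-1}$ one upper strand falls from row $1$ to row $N$, and in each copy of $P_k^{-1}$ one lower strand rises from row $N$ to row $1$. We first show that many of these long passages persist. In a banded product they must be slow, and this will force many moves (M3).

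\paragraph{Persistent arcs.}
Call a crossing \emph{outer} if its initial level is at most $h$ or at least $N-h$. Call it \emph{quiet} if it never cancels and is displaced fewer than $h$ times. By Lemma~\ref{lem:cancel}, an outer crossing can cancel only with another outer crossing, after at least $N-2h\ge2h$ displacements of the two. So at most $3\tau/h$ outer crossings are not quiet.

Call an inverse factor \emph{good} if it has a quiet crossing of initial level at most $h$ and a quiet crossing of initial level at least $N-h$. A factor that is not good has at least $h$ outer crossings that are not quiet. There are thus at most $3\tau/h^2<K/2$ such factors. Choose $\kappa$ good upper factors and $\kappa$ good lower factors. In each of them choose one quiet crossing of each of the two kinds, called its \emph{anchors}. Throughout the process, one anchor stays on levels at most $2h-1$ and the other on levels at least $N-2h+1$.

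Every copy of a chosen upper factor defines an \emph{arc}: the part of its falling strand between the two anchors. Along a strand, the starts and ends of arcs alternate. A start and an end are too far apart in level to lie in one block of (M2), so their order never changes. The arcs therefore remain well defined, and arcs on the same strand remain disjoint. Lower arcs are defined in the same way from the rising strands.

\paragraph{Counting functions.}
Let $2h\le n\le N-2h$. For an upper arc $\alpha$, put $\chi_n(\alpha,t)=1$ if $t$ is after the end of $\alpha$, or if $t$ lies within $\alpha$ and the strand is in a row greater than $n$. Put $\chi_n(\alpha,t)=0$ otherwise. Let $\chi^0(\alpha)$ be $1$ if $\alpha$ initially lies in a negative round, and $0$ otherwise. Define
\[
 H_n(t)\coloneqq\sum_\alpha\bigl(\chi_n(\alpha,t)-\chi^0(\alpha)\bigr).
\]
Define $V_n(t)$ in the same way from the lower arcs, with ``at most $n$'' in place of ``greater than $n$''. The arcs of each kind are the translates of $\kappa$ arcs of finite duration. So the sums have finitely many nonzero terms, and
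\begin{equation}\label{eq:period}
 H_n(t+1)=H_n(t)+\kappa,\qquad V_n(t+1)=V_n(t)+\kappa.
\end{equation}

Because of the levels of the anchors, $\chi_n(\alpha,t)$ does not jump at the start or the end of $\alpha$. Hence $H_n$ changes only at marked letters $E_n$. There the falling strand contributes $0$ or $1$ and the rising strand contributes $0$ or $-1$, so the change has absolute value at most $1$. Likewise $V_n$ changes only at marked letters $F_n$, by at most $1$. A move does not alter the values of $H_n$ and $V_n$ outside the copies of its block.

In the initial word, both functions increase from $0$ to $\kappa$ during round $0$. By~\eqref{eq:period},
\begin{equation}\label{eq:initial}
 |H_n(t)-V_n(t)|\le\kappa\qquad\text{for all $t$ in the initial word.}
\end{equation}

Let $\tau_n$ be the number of moves (M3) on level $n$.

\begin{lemma}\label{lem:twist}
Let $2h\le n\le N-2h$. Suppose that, in the final word, $H_n-V_n\ge D$ at all times, or $V_n-H_n\ge D$ at all times. Then $\tau_n\ge\kappa(D-\kappa)$.
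\end{lemma}

\begin{proof}
The two cases are symmetric, so consider the first. We may assume that $D>\kappa$. Put $\varphi(x)\coloneqq\min\{\max\{x,\kappa\},D\}$. For each word of the process, let
\[
 S\coloneqq\sum (V_n^+-V_n^-)\,\varphi\left(H_n-\frac{V_n^++V_n^-}{2}\right).
\]
The sum is over the letters $F_n$ of one round, $V_n^-$ and $V_n^+$ are the values just before and just after the letter, and $H_n$ is the value at the letter. By~\eqref{eq:period} and~\eqref{eq:initial}, $S=\kappa^2$ initially. By the hypothesis, $S=\kappa D$ finally.

Rotation preserves $S$ by~\eqref{eq:period}. Free interchanges, moves (M1) and (M2) on upper letters, and moves (M3) on other levels change none of its terms. In a move (M1) or (M2) on lower letters, $H_n$ is constant on the block and $V_n$ takes steps $0$ or $\pm1$. The contribution of the block then depends only on the values of $V_n$ at its two ends, and is unchanged. Finally, a move (M3) on level $n$ changes $H_n$ in one term by at most $1$, and so changes $S$ by at most $1$. Hence $\tau_n\ge\kappa D-\kappa^2$.
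\end{proof}

\paragraph{The final word.}
Suppose that an upper strand passes from row $a$ to a row $b>a$ within one round of the final word. Then $E_a,E_{a+1},\dots,E_{b-1}$ occur in this order in the word. The $(a,b)$ entry of the product is therefore positive, and $b-a\le w$. In the same way, a lower strand rises by at most $w$ rows within one round.

Put $r\coloneqq\lfloor2h/w\rfloor-1$. Since $h\ge3w$, we have $r-1\ge 2h/w-3\ge h/w$. Consider the $h$ disjoint pairs of levels
\[
 (i,j)=(2h+s,\ N-2h-s),\qquad s=0,1,\dots,h-1.
\]
Each satisfies $j-i\ge2h\ge(r+1)w$. Let $t$ and $t'$ be any times in round $0$.

If an upper arc had $\chi_i(\alpha,t'-r)=0$ and $\chi_j(\alpha,t)=1$, its strand would pass from a row at most $i$ to a row greater than $j$ between the times $t'-r$ and $t$. This interval lies within $r+1$ rounds, so that is impossible. Thus $H_j(t)\le H_i(t'-r)$. The lower arcs give $V_i(t')\le V_j(t-r)$ in the same way. Adding the two inequalities and using~\eqref{eq:period}, we obtain
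\[
 \bigl(H_i(t')-V_i(t')\bigr)+\bigl(V_j(t)-H_j(t)\bigr)\ge2\kappa r.
\]
Both brackets are periodic, and $t$ and $t'$ are independent. Hence
\[
 \min(H_i-V_i)+\min(V_j-H_j)\ge2\kappa r,
\]
and Lemma~\ref{lem:twist}, applied to the levels $i$ and $j$, gives
\[
 \tau_i+\tau_j\ge2\kappa^2(r-1)\ge\frac{K^2h}{2w}.
\]
Summing over the $h$ pairs yields $\tau\ge K^2h^2/(2w)$. This completes the proof of Theorem~\ref{thm:lower}.

\section{Conclusion}

A positively factored banded pencil can be transformed without subtraction into a factored matrix of any prescribed bandwidth, with a bound on the relative error of every eigenvalue. Under the sign conditions~\eqref{eq:shapes}, the case $K=w=1$ answers the question of~\cite{KMT} on tridiagonal--tridiagonal pencils. For $w\le N/24$, the cost $K^2N^2/(K+w)$ has the optimal worst-case order among algorithms built from the moves (M1)--(M3).

Our algorithms require the bidiagonal factors as input, and they require $A$ and $B$ to be nonsingular. We do not know whether a subtraction-free algorithm that is not composed of these moves can reach the tridiagonal form in $o(N^2)$ operations.

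\begin{thebibliography}{99}
\bibitem{CMV} M.~J. Cantero, L. Moral, L. Vel\'azquez, Five-diagonal matrices and zeros of orthogonal polynomials on the unit circle, Linear Algebra Appl. 362 (2003) 29--56.
\bibitem{CCE} H.-C. Chang, M. Cossarini, J. Erickson, Lower bounds for electrical reduction on surfaces, Proc. 35th International Symposium on Computational Geometry (2019), arXiv:1707.04683.
\bibitem{CE} H.-C. Chang, J. Erickson, Untangling planar curves, Discrete Comput. Geom. 58 (2017), arXiv:1702.00146.
\bibitem{Crawford} C.~R. Crawford, Reduction of a band-symmetric generalized eigenvalue problem, Comm. ACM 16 (1973) 41--44.
\bibitem{Derevyagin} M. Derevyagin, Reflections on Thiele, Schur, and continued fractions, arXiv:2611.23325.
\bibitem{Fiedler} M. Fiedler, A note on companion matrices, Linear Algebra Appl. 372 (2003) 325--331.
\bibitem{FZ} S. Fomin, A. Zelevinsky, Double Bruhat cells and total positivity, J. Amer. Math. Soc. 12 (1999) 335--380.
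\bibitem{GK} F.~R. Gantmacher, M.~G. Krein, Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems, AMS Chelsea, 2002.
\bibitem{GSV} M. Gekhtman, M. Shapiro, A. Vainshtein, Generalized B\"acklund--Darboux transformations for Coxeter--Toda flows from a cluster algebra perspective, Acta Math. 206 (2011) 245--310.
\bibitem{Huang18} R. Huang, A periodic qd-type reduction for computing eigenvalues of structured matrix products to high relative accuracy, J. Sci. Comput. 75 (2018).
\bibitem{Huang20} R. Huang, A qd-type method for computing generalized singular values of BF matrix pairs with sign regularity to high relative accuracy, Math. Comp. 89 (2020) 229--252.
\bibitem{KMT} K. Kobayashi, K. Maeda, S. Tsujimoto, An isospectral transformation between Hessenberg matrix and Hessenberg--bidiagonal matrix pencil without using subtraction, arXiv:2212.11577.
\bibitem{Koev05} P. Koev, Accurate eigenvalues and SVDs of totally nonnegative matrices, SIAM J. Matrix Anal. Appl. 27 (2005) 1--23.
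\bibitem{Koev07} P. Koev, Accurate computations with totally nonnegative matrices, SIAM J. Matrix Anal. Appl. 29 (2007) 731--751.
\bibitem{Lusztig} G. Lusztig, Total positivity in reductive groups, in: Lie Theory and Geometry, Progr. Math. 123, Birkh\"auser, 1994, 531--568.
\bibitem{MT} K. Maeda, S. Tsujimoto, A generalized eigenvalue algorithm for tridiagonal matrix pencils based on a nonautonomous discrete integrable system, J. Comput. Appl. Math. 300 (2016) 134--154.
\bibitem{Schwarz} H.~R. Schwarz, Tridiagonalization of a symmetric band matrix, Numer. Math. 12 (1968) 231--241.
\end{thebibliography}

\end{document}
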